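# How Many Classes at Once? The Exact Capacity of Triple-Symmetry Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple-symmetry networks (TSNets) accept any number of nodes, features and classes with one set of weights. Their universality theorem, however, lets the network grow with all three. *How well can a fixed TSNet classify, and how many classes can it serve?* We answer this for Gaussian classes on large graphs with mean aggregation. If $R$ feature channels are pooled across nodes, the best accuracy that a TSNet can guarantee is exactly that of the best $R$-dimensional linear projection of the features. Hence $C-1$ pooled channels are necessary and sufficient to approach Bayes accuracy on $C$ classes. For orthogonal classes of signal strength $\rho$, reliable classification has a sharp threshold at $R=2\ln C/\ln(1+\rho/C)$. The same formula governs all continuous encoders: as the feature dimension $F$ grows, a summary of the task by $\kappa F$ real numbers is worth exactly $\lfloor\kappa\rfloor$ linear projections. The proofs rest on a Borsuk–Ulam lemma with a rank conclusion, and assume no bound on depth, weights or precision.

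## 1 Introduction

A graph foundation model should apply to new features and new labels without retraining. Finkelshtein, Ceylan, Bronstein and Levie [1] build such models from layers that respect permutations of nodes, features and labels. They prove that the resulting TSNets are universal for fixed input dimensions, away from an exclusion set.

They also observe that pooling is a bottleneck in practice, and add a least-squares map between features and labels. With its bias term, this map raises their average zero-shot accuracy from about 55% to 66%. Universality does not account for such a gap, because it allows arbitrarily many channels. This raises a question: *what can a TSNet achieve when its number of channels is fixed in advance?*

Counting information does not settle it. One real channel can hold arbitrarily many bits, a deep network can pool adaptively, and each node sees its own features in full.

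**Contributions.** We identify the relevant resource, which we call *bandwidth*: the number of feature channels pooled across nodes, summed over the layers.

- **An exact formula.** We determine the optimal worst-case accuracy for every bandwidth and every nonsingular Gram matrix of class means. A single ReLU network approaches it in all feature dimensions simultaneously (Section 4.1).
- **A capacity law.** The number of classes a TSNet can serve is governed by the capacity of a Gaussian channel. On some easy tasks, bandwidth must grow linearly with the number of classes (Section 4.2).
- **A limit for all continuous summaries.** Dropping the symmetries or adding feature identifiers does not improve the formula (Section 4.3).
- **The role of least squares.** Least-squares mixing replaces $C-1$ pooled channels on Gaussian classes. On sign-symmetric classes the bottleneck returns (Section 5).

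## 2 Background: Networks, Tasks, and Accuracy

**Notation.** There are $N$ nodes, $F$ features and $C\ge2$ classes. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\preceq$ for the positive semidefinite order, and $g$ for a standard Gaussian vector.

**Triple-symmetry networks.** A node $v$ holds a row vector of channels at each of $F$ feature positions and $C$ label positions. Its initial state is its data $(x_v,y_v)\in\mathbb R^{F+C}$. We use the layers of [1, Proposition 4.1], with biases allowed and sums over nodes normalized to means:

$$
h_v^{(\ell)}=\sigma_\ell\Big(T_\ell^{\rm self}h_v^{(\ell-1)}+T_\ell^{\rm pool}\operatorname*{mean}_{u\in\mathcal N_v}h_u^{(\ell-1)}+b_\ell\Big). \tag{1}
$$

Both linear maps are $(S_F\times S_C)$-equivariant. At a feature position $f$, each has the form

$$
(Th)_f=h_f\Lambda+\Big(\sum_{f'}h_{f'}\Big)\Lambda'+\Big(\sum_c h_c\Big)\Lambda''. \tag{2}
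$$

Label positions are treated in the same way, with three further matrices. The bias has one value on feature positions and one on label positions. The activation $\sigma_\ell$ is any Lipschitz map, applied at each position. The last layer has one channel, and a prediction is sampled from the softmax of its label positions.

Taking $\mathcal N_v=[N]$ gives a TSNet. Taking graph neighborhoods gives the model TS-Mean of [1] without its least-squares terms. We call both TSNets.

**Bandwidth.** Let $\Lambda_\ell$ be the first matrix in (2) for $T_\ell^{\rm pool}$. The bandwidth is $\sum_\ell\operatorname{rank}\Lambda_\ell$. A network of width $K$ and depth $L$ has bandwidth at most $KL$. Pooling labels across nodes and computing within a node are not charged.

**The label inpainting task.** Fix positive class probabilities $\pi_1,\dots,\pi_C$ and a positive definite $C\times C$ matrix $G$. Put $\rho=\operatorname{tr}G/C$. A task is a matrix in

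$$
\mathcal M_F=\{M\in\mathbb R^{C\times F}:MM^\top=G\},
$$

whose rows $\mu_c$ are the class means. Independently, each node draws a class $c\sim\pi$ and features $x=\mu_c+g$. Its label is revealed ($y=e_c$) or masked ($y=0$) with equal probability. The weights may depend on $G$ and $\pi$, but not on $M$: the network must find the classes in feature space from the data.

**Large graphs.** For $z=(x,y)$, put $h_M^{(0)}(z)=z$ and

$$
m_\ell(M)=T_\ell^{\rm pool}\,\mathbb E\,h_M^{(\ell-1)}(z),\qquad
h_M^{(\ell)}(z)=\sigma_\ell\big(T_\ell^{\rm self}h_M^{(\ell-1)}(z)+m_\ell(M)+b_\ell\big). \tag{3}
$$

We call the $m_\ell$ *messages*. Let $\varphi_M(\cdot\mid x)$ be the resulting prediction at $z=(x,0)$.

**Lemma 2.1.** *The messages are continuous in $M$. On graphs chosen independently of the data, with minimum degree tending to infinity, the probability of correctly predicting a masked node of class $c$ tends to $\mathbb E\,\varphi_M(c\mid\mu_c+g)$.*

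**Accuracy.** For a randomized classifier $\varphi$, define

$$
\operatorname{acc}(\varphi,M)=\frac1C\sum_c\mathbb E\,\varphi(c\mid\mu_c+g).
$$

For a TSNet $\theta$, we write $\operatorname{acc}(\theta,M)=\operatorname{acc}(\varphi_M,M)$. The best accuracy of a classifier that knows the means depends only on their Gram matrix $H\succeq0$. We denote this *Bayes accuracy* by $\beta(H)$. It is continuous in $H$.

## 3 Related Work

**Graph foundation models.** GraphAny [2] combines least-squares classifiers, and motivated the mixing step of [1]. Gutteridge, Bronstein and Dong [3] identify a limitation of both models caused by their fixed receptive fields. The limitation studied here holds even on the complete graph.

**The dimension of pooled representations.** Wagstaff et al. [4] show that universality of Deep Sets on $n$ scalars requires latent dimension $n$. Syed, Nambiar and Siegel [5] use Borsuk–Ulam to obtain $d(n-1)$ for points in $\mathbb R^d$. Young [6] studies pooled summaries for regression in neural processes. Feldman, Kornowski and Lyu [7] bound the information, in bits, that a learner must retain to classify. We determine the exact optimal accuracy of a real-valued summary, including below the size needed for Bayes accuracy.

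**Nonlinear widths.** Applying Borsuk–Ulam to continuous encoders is standard in approximation theory [8]. Siegel [9] sharpens the method using odd embeddings of spheres, and Gromov's waist theorem [10] supplies fibers that are large in measure. Linear spaces of matrices with a repeated top eigenvalue or singular value were studied by Friedland and Loewy [11] and by Hinrichs, Prochno and Vybíral [12].

**Output codes.** Representing classes by short codewords is a classical reduction [13]. Linear dimension reduction for classification has also been studied through its analogy with communication [14]. Our construction uses these ideas and Shannon's random coding argument [15]. The main new point is that no nonlinear pooling scheme does better in the worst case.

## 4 The Capacity of Networks With Triple-Symmetries

### 4.1 Characterizing the Optimal Accuracy

For an integer $R\ge0$, define

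$$
\alpha_R(G)=\max\{\beta(H):0\preceq H\preceq G,\ \operatorname{rank}H\le R\}.
$$

This is the best accuracy of an observer who knows $M$ but may take only $R$ linear measurements of $x$ (Appendix C.2).

**Theorem 4.1.** *Fix $G$, $\pi$ and $R$.*

1. *Let $\theta$ be a TSNet of bandwidth at most $R$. If $F\ge5C^2$, some $M\in\mathcal M_F$ satisfies*
$$
\operatorname{acc}(\theta,M)\le\alpha_R(G)+\rho\sqrt{C/F}.
$$
*If $F\ge10C$, some $M\in\mathcal M_F$ satisfies $\operatorname{acc}(\theta,M)\le\alpha_{2R+1}(G)+\rho/\sqrt{8(R+1)}$.*

2. *Suppose that the $\pi_c$ are distinct. For every $\varepsilon>0$, there is a ReLU TSNet of bandwidth at most $R$ whose accuracy is at least $\alpha_R(G)-\varepsilon$ for all $F\ge C$ and all $M\in\mathcal M_F$.*

*In particular, for distinct $\pi_c$,*

$$
\sup_{\theta:\ \mathrm{bandwidth}\le R}\ \ \inf_{F\ge C}\ \ \inf_{M\in\mathcal M_F}\operatorname{acc}(\theta,M)=\alpha_R(G).
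$$

Distinct class frequencies are also required by the exclusion set of [1]. Proposition 5.1 shows that this hypothesis cannot be dropped from part 2.

**Corollary 4.2.** *We have $\alpha_R(G)=\beta(G)$ if and only if $R\ge C-1$.*

### 4.2 A Capacity Law for the Number of Classes

Far fewer than $C-1$ channels can suffice when a small error is acceptable.

**Theorem 4.3.** *Let $G=\rho I$ and*

$$
R^*=\frac{2\ln C}{\ln(1+\rho/C)}.
$$

1. *For all $C$, $R$ and $\rho$, we have $\alpha_R(G)\le R/R^*+\ln2/\ln C$.*
2. *Fix $\delta,\varepsilon>0$, and let $C\to\infty$ with $(2+\delta)\ln C\le\rho=O(C)$. If $R\ge(1+\varepsilon)R^*$, then $\alpha_R(G)\to1$.*
3. *If $C\to\infty$ with $(2+\delta)\ln C\le\rho=o(C)$, then $\alpha_R(G)=\min\{1,R/R^*\}+o(1)$.*

In the last regime, each pooled channel serves about $\rho/(2\ln C)$ classes. For a finite example, take $C=70$ and $\rho=25$. The Bayes accuracy exceeds 98% by a union bound, yet no TSNet of bandwidth 16 guarantees 74% in all feature dimensions.

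**Corollary 4.4.** *Let $G=(3\ln C)I$, $F\ge10C$ and $C\to\infty$. The Bayes accuracy tends to one, while the worst-case accuracy of every sequence of TSNets with bandwidth $o(C)$ tends to zero.*

### 4.3 Beyond Triple-Symmetry

A *$k$-summary* consists of a continuous map $\Phi:\mathcal M_F\to\mathbb R^k$ and an arbitrary classifier $\varphi_a$ for each $a\in\mathbb R^k$. The encoder is given the class means exactly, and no symmetry is imposed. Put

$$
\operatorname{opt}(k,F)=\sup_{k\text{-summaries}}\ \inf_{M\in\mathcal M_F}\operatorname{acc}(\varphi_{\Phi(M)},M).
$$

**Theorem 4.5.** *For every real $\kappa\ge0$,*

$$
\lim_{F\to\infty}\operatorname{opt}(\lfloor\kappa F\rfloor,F)=\alpha_{\lfloor\kappa\rfloor}(G).
$$

The optimal accuracy is therefore a step function of $\kappa$. For example, $0.99F$ numbers guarantee only chance accuracy in the limit. The theorem covers the population limit of any architecture whose nodes interact only through $k$ continuous global averages, including linear attention.

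The messages of a fixed TSNet of bandwidth $R$ form a summary of dimension $RF+O(1)$. This remains true if we give the features identifiers, or add known offsets that separate their column means by any amount. Thus the bound is not caused by proximity to the exclusion set.

**Relations to the literature.** The arguments of [4, 5] produce two inputs with the same summary. That is insufficient here: a classifier that knows $M$ only up to sign can still use $|\langle x,\mu_c\rangle|$. We must show that all but a rank-$R$ part of the signal is indistinguishable from noise. Lemma 2.3 of [12] finds a matrix with many equal top singular values in a large linear subspace. Our Lemma B.1 replaces the subspace by the zero set of a continuous equivariant map, and also keeps the entries of the matrix small. The rank conclusion gives $\alpha_R$, and the small entries give the comparison with noise.

## 5 What Least-Squares Mixing Adds

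**What does the mixer compute?** The mixers of [1] are a matrix $T_F$ that regresses labels on features and a matrix $T_C$ that regresses features on labels. We take their population values on labeled nodes, without intercepts. Since the edges are uninformative here, we use the identity in place of the adjacency matrix in both regressions.

**Proposition 5.1.**

1. *Supply $T_F^\top x$ to the label positions. If the $\pi_c$ are distinct, then for every $\varepsilon>0$ a ReLU TSNet of bandwidth zero has accuracy at least $\beta(G)-\varepsilon$ for all $F$ and $M$.*
2. *Let $G=\rho I$ and let $\pi$ be uniform. The largest entry of $T_F^\top x$ gives the Bayes prediction. Without mixers, every TSNet has accuracy exactly $1/C$ at $M=\sqrt\rho\,[I,0]$.*
3. *Multiply each node's feature vector by an independent uniform sign. Then both mixers vanish, and Theorem 4.1(1) and Corollary 4.4 hold for these tasks, with or without mixers.*

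**Does mixing remove the bottleneck?** It does on Gaussian classes, where it supplies what would otherwise require $C-1$ pooled channels. By part 3, however, there are easy tasks on which the network needs bandwidth proportional to $C$ even with mixers.

## 6 Conclusion

Triple-symmetry lets one network accept any number of classes, while bandwidth determines how many it can reliably distinguish. For Gaussian classes, a pooled channel is worth exactly one linear measurement.

Our results are worst-case over the class means, and concern the large-graph limit with uninformative edges. They do not cover softmax attention or average-case accuracy over tasks. The construction is optimal in bandwidth, but its computation within a node grows with $C$ and $1/\varepsilon$. Whether informative edges admit a similar exact formula remains open.

## A Proof of Lemma 2.1

By (3), $h_M^{(\ell)}(z)$ is a Lipschitz function of $(z,m_1,\dots,m_\ell)$. Couple two tasks by using the same class, mask and noise. Induction then shows that every $m_\ell$ is Lipschitz in $M$.

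Let $d$ be the minimum degree, and put $\epsilon_\ell=\max_v\|h_v^{(\ell)}-h_M^{(\ell)}(z_v)\|_{L^2}$. The variables $h_M^{(\ell-1)}(z_u)$ are independent, identically distributed and square integrable. Their mean over any neighborhood is therefore within $O(d^{-1/2})$ of its expectation in $L^2$. Comparing (1) with (3) and using Minkowski's inequality gives $\epsilon_\ell=O(\epsilon_{\ell-1}+d^{-1/2})$. Since $\epsilon_0=0$, all these errors tend to zero.

Finally, softmax is Lipschitz, and the event that $v$ is a masked node of class $c$ has fixed positive probability. ∎

## B A Borsuk–Ulam Lemma With a Rank Conclusion

Let $p$ be prime. Call a real orthogonal representation of $\mathbb Z_p$ *free* if it has no nonzero fixed vector. We use the following classical theorem [16]: *if $V,V'$ are free representations and $\dim V>\dim V'$, then every continuous equivariant map from a sphere about the origin of $V$ to $V'$ has a zero.*

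Let $\mathbb R^n$ be a free representation whose coordinates are partitioned into invariant blocks of size $d$. The group acts on $\mathbb R^{C\times n}$ row by row. Write $Z_{c,j}$ for block $j$ of row $c$. For $\tau>0$, put

$$
\mathcal B=\{Z\in\mathbb R^{C\times n}:ZZ^\top\preceq G,\ \ \|Z_{c,j}\|^2\le\tau\text{ for all }c,j\}.
$$

This set is compact, convex and invariant.

**Lemma B.1.** *Let $\Psi$ be a continuous equivariant map from $\mathcal B$ to a free representation of dimension $q$. Suppose that $0\le r\le C-1$ and*

$$
q+\frac{d\operatorname{tr}G}{\tau}+(r+1)(C-r-1)+2<(r+1)n. \tag{4}
$$

*Then some $Z\in\mathcal B$ satisfies $\Psi(Z)=0$ and $\operatorname{rank}(G-ZZ^\top)\le r$.*

*Proof.* **(1) A small set of directions.** Let $\mathcal W$ consist of all sums of a matrix of rank at most $C-r-1$ and a matrix supported on at most $\operatorname{tr}G/\tau$ blocks $(c,j)$. It is semialgebraic, of dimension at most

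$$
w=(C-r-1)(n+r+1)+d\lfloor\operatorname{tr}G/\tau\rfloor.
$$

By (4), $q+w+2<Cn$.

**(2) An equivariant map that detects these directions.** We construct a continuous equivariant map $\Xi$ from $\mathbb R^{C\times n}$ to a free representation of dimension at most $w+2$, with no zero on $\mathcal W\setminus\{0\}$.

For $p=2$, let $\iota$ be the identity, and let $Q$ range over real linear maps to $\mathbb R^{w+1}$.

For odd $p$, choose complex coordinates in which the generator multiplies $z_i$ by $\omega^{a_i}$, where $\omega=e^{2\pi\mathrm i/p}$ and $a_i\not\equiv0\pmod p$. Choose positive integers $e_i$ with $a_ie_i\equiv1\pmod p$, and put $\iota(z)=(z_i^{e_i})_i$. Let $Q$ range over complex linear maps to $\mathbb C^{\lfloor w/2\rfloor+1}$, on which the generator acts by $\omega$.

In both cases $Q\circ\iota$ is equivariant. For fixed $z\ne0$, the equation $Q\iota(z)=0$ imposes more than $w$ independent real linear conditions on $Q$. The semialgebraic set of pairs $(z,Q)$ that satisfy it with $z\in\mathcal W\setminus\{0\}$ therefore has smaller dimension than the space of all $Q$. Some $Q$ occurs in no such pair, and we take $\Xi=Q\circ\iota$.

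**(3) Applying Borsuk–Ulam.** Let $\Pi$ be the nearest-point projection onto $\mathcal B$, which is continuous and equivariant. On a sphere that strictly encloses $\mathcal B$, the map

$$
U\longmapsto\big(\Psi(\Pi U),\ \Xi(U-\Pi U)\big)
$$

has a zero, because its target has dimension less than $Cn$. Put $Z=\Pi U$. Then $\Psi(Z)=0$, and $U-Z\notin\mathcal W$ because $U\ne Z$.

**(4) Reading off the rank.** The constraints defining $\mathcal B$ are convex, the first in the semidefinite order, and they hold strictly at zero. The Karush–Kuhn–Tucker conditions for the projection give

$$
U-Z=\Omega Z+E,\qquad\Omega\succeq0,\qquad\Omega(G-ZZ^\top)=0,
$$

where $E$ is supported on the blocks with $\|Z_{c,j}\|^2=\tau$. There are at most $\operatorname{tr}G/\tau$ such blocks, since $\|Z\|^2\le\operatorname{tr}G$. As $U-Z\notin\mathcal W$, we must have $\operatorname{rank}\Omega\ge C-r$. Hence $\operatorname{rank}(G-ZZ^\top)\le r$. ∎

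## C Proof of Theorem 4.1

**Proof strategy.** For part 1, we place signal in pairs of features with opposite means. Lemma B.1 makes the messages agree within every pair, while leaving only rank $R$ of the signal outside the pairs. For part 2, the network pools an $R$-dimensional output code. We control its multiplication errors uniformly in $F$.

### C.1 The Upper Bound on Accuracy

**(i) Paired features.** Put $n=\lfloor(F-C)/2\rfloor$, and take $p=2$ and $d=1$ in Appendix B. Suppose for now that $r\le C-1$ and $\tau$ satisfy

$$
Rn+\rho C/\tau+(r+1)(C-r-1)+2<(r+1)n. \tag{5}
$$

For $Z\in\mathcal B$, define

$$
B=(G-ZZ^\top)^{1/2},\qquad M(Z)=\big[B,\ Z/\sqrt2,\ -Z/\sqrt2\big]\in\mathcal M_F,
$$

appending a zero column if necessary. Let $f_j,f_j'$ be the two positions that contain column $j$ of $Z$.

**(ii) Equalizing the messages.** Define

$$
\Psi(Z)=\Big(m_\ell(M(Z))_{f_j}-m_\ell(M(Z))_{f_j'}\Big)_{\ell,j}.
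$$

The last two terms of (2) cancel in each difference, so that difference lies in the row space of $\Lambda_\ell$. Thus $\Psi$ is a continuous map into a space of dimension at most $Rn$.

By induction in (3), permuting the columns of $M$ permutes the feature positions of every message in the same way. Replacing $Z$ by $-Z$ exchanges all pairs, so $\Psi$ is odd. Lemma B.1 gives $Z$ with $\Psi(Z)=0$ and $\operatorname{rank}B\le r$. Fix $M=M(Z)$.

Every message is now fixed by each *individual* transposition $(f_j\,f_j')$. By (3), each $h_M^{(\ell)}$ commutes with these transpositions. Consequently $\varphi_M(\cdot\mid x)$ is invariant under all of them.

**(iii) Comparing the paired signal with noise.** In each pair, use the orthonormal coordinates

$$
u_j=(x_{f_j}-x_{f_j'})/\sqrt2,\qquad u_j'=(x_{f_j}+x_{f_j'})/\sqrt2.
$$

In class $c$ their means are $Z_{c,j}$ and $0$. Since $\varphi_M$ is even in each $u_j$, its accuracy is unchanged if we multiply the $u_j$ by independent uniform signs.

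For $\nu_t=\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$, we have

$$
\mathrm{KL}\big(\nu_t\,\|\,\mathcal N(0,1)\big)\le\ln\big(1+\chi^2(\nu_t\,\|\,\mathcal N(0,1))\big)=\ln\cosh(t^2)\le t^4/2.
$$

The randomized vector $u$ therefore has divergence at most $\frac12\sum_jZ_{c,j}^4\le\tau G_{cc}/2$ from standard Gaussian noise. By Pinsker's inequality, replacing it with noise changes the success probability in class $c$ by at most $\frac12\sqrt{\tau G_{cc}}$.

After this replacement, the means have Gram matrix $B^2\preceq G$, of rank at most $r$. Averaging over classes gives

$$
\operatorname{acc}(\theta,M)\le\alpha_r(G)+\tfrac12\sqrt{\tau\rho}. \tag{6}
$$

**(iv) Choosing the parameters.** If $r\ge C$, then $\alpha_r(G)\ge\beta(G)$ and (6) is trivial. We may therefore assume $r\le C-1$ in both cases below.

For $F\ge5C^2$, take $r=R$ and $\tau=4\rho C/F$. Condition (5) follows from

$$
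F/4+C^2/4+2<(F-C-1)/2,
$$

which holds because $5C^2>C^2+2C+10$.

For $F\ge10C$, take $r=2R+1$ and $\tau=5\rho C/((R+1)F)$. Here $n\ge2F/5\ge4C$. Thus $\rho C/\tau\le(R+1)n/2$, and

$$
(r+1)(C-r-1)+2<2(R+1)C\le(R+1)n/2.
$$

Condition (5) again holds. Substituting these two choices into (6) proves part 1. ∎

### C.2 The Construction

**(i) A linear code.** Choose $H$ attaining $\alpha_R(G)$. Write $H=AA^\top$, where $A\in\mathbb R^{C\times R}$ has rows $a_c$, and put

$$
W=G^{-1}A,\qquad S=M^\top W.
$$

Then $MS=A$ and $\Sigma:=S^\top S=A^\top G^{-1}A\preceq I$. In class $c$, the statistic $u=S^\top x$ has law $\mathcal N(a_c,\Sigma)$, whatever $F$ and $M$ are. Adding independent noise $\xi\sim\mathcal N(0,I-\Sigma)$ and choosing a nearest $a_c$, with uniform tie-breaking, gives accuracy $\beta(H)$.

Conversely, any $R$ linear measurements can be orthonormalized, after which their class means have a Gram matrix $H\preceq G$ of rank at most $R$. This justifies the interpretation of $\alpha_R$ in Section 4.1.

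Fix a value of $\xi$ for which the accuracy is at least its average. Form the scores $\lambda(\langle a_c,u+\xi\rangle-\|a_c\|^2/2)$ with $\lambda$ large, and clip them to a large interval. This gives bounded, continuous piecewise linear (CPL) functions $\psi_c(u)$ whose softmax has accuracy at least $\alpha_R(G)-\varepsilon/2$. Since they are Lipschitz, it suffices to compute $u$ with arbitrarily small $L^2$ error, uniformly in $F$ and $M$.

**(ii) Available operations.** Every CPL function with finitely many pieces is computed exactly by a ReLU network [17]. A TSNet can thus apply such functions at feature or label positions, and retain earlier values, without using bandwidth.

Pooling $y$ over nodes puts $\pi_c/2$ at label position $c$. Given bounded CPL functions $\phi_1,\dots,\phi_C$ and a large enough $\lambda$, the function

$$
(t,u)\longmapsto\max_c\big(\phi_c(u)-\lambda|t-\pi_c/2|\big)
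$$

equals $\phi_c(u)$ at $t=\pi_c/2$, because the $\pi_c$ are distinct. Each label position can therefore apply its own bounded CPL function.

**(iii) Approximate multiplication.** Let $J$ be a large integer. Divide $[0,J]^2$ into squares of side $1/J$, cut each along a diagonal, and let $P(x,s)$ interpolate $xs$ linearly on the triangles. Then $P$ vanishes on both axes, and $|\partial_sP-x|\le1/J$ on each triangle. Extend $P$ oddly in each variable, and clip its arguments to $[-J,J]$.

The error $\Delta(x,s)=P(x,s)-xs$ is odd in $x$, and

$$
|\Delta(x,s)|\le|s|\big(1/J+(|x|-J)_+\big)\qquad\text{for }|s|\le J.
$$

It follows that there is $\eta=\eta(J)\to0$ such that, for $|t|\le\sqrt{\operatorname{tr}G}$ and $|s|\le J$,

$$
\mathbb E\,\Delta(t+g,s)^2\le\eta^2s^2,\qquad|\mathbb E\,\Delta(t+g,s)|\le\eta|t||s|. \tag{7}
$$

The first bound is immediate. For the second, $\mathbb E\,\Delta(g,s)=0$, so Cauchy–Schwarz gives

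$$
|\mathbb E\,\Delta(t+g,s)|=\big|\mathbb E[\Delta(g,s)(e^{tg-t^2/2}-1)]\big|\le\|\Delta(g,s)\|_{L^2}\sqrt{e^{t^2}-1}.
$$

**(iv) The network.** After pooling the labels, the network performs four steps.

1. Label position $c$ computes $2y_cW_{c,:}/\pi_c$. The sum $w\in\mathbb R^R$ over label positions is sent to the feature positions.
2. Feature position $f$ computes $(P(x_f,w_i))_{i\le R}$ and pools it over nodes, obtaining $\hat S_{f,:}$. Only this step uses bandwidth, and it uses $R$.
3. The vector with entries $\hat u_i=\sum_fP(x_f,\hat S_{f,i})$ is sent to the label positions.
4. Label position $c$ outputs $\psi_c(\hat u)$.

Masked nodes have $w=0$ and contribute zero in step 2. Hence

$$
\hat S_{f,i}=\sum_c\frac{\pi_c}{2}\,\mathbb E\,P\big(M_{c,f}+g,\ 2W_{c,i}/\pi_c\big).
$$

For large $J$, (7) gives $|\hat S_{f,i}-S_{f,i}|\le\eta\sum_c|M_{c,f}||W_{c,i}|$. Therefore

$$
\|\hat S-S\|\le\eta\sqrt{\operatorname{tr}G}\,\|W\|.
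$$

In particular, $\|\hat S\|$ is bounded independently of $F$ and $M$, so (7) applies in step 3 as well.

Given the class $c$, the coordinates of $x$ are independent. By (7), the difference $\hat u_i-\langle x,\hat S_{:,i}\rangle$ has absolute mean at most $\eta\|\mu_c\|\|\hat S_{:,i}\|$ and variance at most $\eta^2\|\hat S_{:,i}\|^2$. Also, $(\hat S-S)^\top x$ has $L^2$ norm at most $(1+\|\mu_c\|)\|\hat S-S\|$. Thus $\|\hat u-u\|_{L^2}=O(\eta)$ uniformly in $F$ and $M$, which proves part 2. ∎

## D Proofs of the Capacity Bounds

**Proof of Corollary 4.2.** Fix a task $M$. Let $U$ be the span of the differences $\mu_c-\mu_{c'}$, which has dimension $C-1$. Projecting onto $U$ shifts all means by the same vector and preserves the Bayes accuracy. Hence $\alpha_{C-1}(G)\ge\beta(G)$.

By Appendix C.2(i), $\alpha_R(G)$ is attained by a randomized classifier that depends only on $S^\top x$. In particular, $\alpha_R(G)\le\beta(G)$. If $R\le C-2$, choose $0\ne v\in U$ with $S^\top v=0$. The classifier is invariant under translations along $v$.

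There are classes $c,c'$ with $\langle v,\mu_{c'}-\mu_c\rangle>0$. A long translation along $v$ therefore moves a small ball about $\mu_c$ out of the Voronoi cell of $\mu_c$. Every Bayes classifier agrees almost everywhere with the nearest-mean rule, so our classifier is not Bayes. ∎

**Proof of Theorem 4.3.** Put $s=\rho/C$.

**(1)** Let $H=AA^\top\preceq\rho I$ with $A\in\mathbb R^{C\times R}$. For uniform $c$, the vector $u=a_c+g$ has second moment $I+A^\top A/C\preceq(1+s)I$. The Gaussian entropy bound gives $I(c;u)\le\frac R2\ln(1+s)$. Fano's inequality now gives the claim.

**(2)** By monotonicity, assume $\varepsilon<\delta/2$ and $R=\lceil(1+\varepsilon)R^*\rceil$. Then $R\to\infty$, $Rs\to\infty$ and $\limsup R/C<1$.

Let $b_c$ consist of the first $R$ entries of row $c$ of a Haar-random $C\times C$ orthogonal matrix. The means $a_c=\sqrt\rho\,b_c$ have a Gram matrix of rank $R$ that is at most $\rho I$. Decode $u=a_1+g$ by choosing the mean at the smallest angle to it.

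In probability, $\|b_1\|^2\sim R/C$. The component of $u$ along $a_1$ is asymptotic to $\sqrt{Rs}$, and its orthogonal component has length asymptotic to $\sqrt R$. Fix $\eta>0$ with $(1-\eta)(1+\varepsilon)>1$. With probability tending to one, the angle $\vartheta$ between $u$ and $a_1$ is acute, $\cot^2\vartheta\ge(1-\eta)s$, and $1-\|b_1\|^2$ is bounded away from zero.

Condition on such a first row and on $g$. For $c\ne1$, the direction of $b_c$ is distributed as that of $\mathcal N(0,I-b_1b_1^\top)$. This Gaussian has density at most $(1-\|b_1\|^2)^{-1/2}=O(1)$ times the standard density. A spherical cap of acute radius $\vartheta$ has measure at most $\sin^{R-1}\vartheta$. Thus the probability that $a_c$ lies within angle $\vartheta$ of $u$ is

$$
O\big((1+(1-\eta)s)^{-(R-1)/2}\big)=O\big((1+s)^{-(1-\eta)(R-1)/2}\big)=o(1/C).
$$

A union bound and symmetry between classes show that the expected error tends to zero. Some choice of the matrix does at least as well.

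**(3)** Pass to a subsequence on which $\min\{1,R/R^*\}\to\gamma$. Part 1 gives the upper bound. For $0<\gamma'<\gamma$, apply part 2 to only $\lfloor\gamma'C\rfloor$ classes, giving the others mean zero and never predicting them. Since $\rho=o(C)$, the threshold for this smaller problem is asymptotic to $\gamma'R^*$. The accuracy is thus at least $\gamma'-o(1)$. Let $\gamma'\uparrow\gamma$. ∎

**Proof of Corollary 4.4.** We may enlarge the bandwidth bound so that $\sqrt C\le R=o(C)$. Since $R^*\sim2C/3$, Theorem 4.3 gives $\alpha_{2R+1}(G)\to0$ and $\beta(G)\to1$. Also $\rho/\sqrt{R+1}\to0$. Apply the second bound in Theorem 4.1(1). ∎

## E Proof of Theorem 4.5

Put $R=\lfloor\kappa\rfloor$ and $k=\lfloor\kappa F\rfloor$. The summary $\Phi(M)=M^\top W$ of Appendix C.2(i) uses $RF\le k$ numbers and attains $\alpha_R(G)$. For the converse we may assume $R\le C-1$. Fix a $k$-summary, and extend $\Phi$ continuously to all $C\times F$ matrices by Tietze's theorem.

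**(i) A cyclic family of tasks.** Put $\gamma=\operatorname{tr}G$ and fix $\tau>0$. Choose an odd prime $p$ such that

$$
\kappa+\frac{2\gamma}{\tau(p-1)}<R+1. \tag{8}
$$

Let $D=F-C$ and $\omega=e^{2\pi\mathrm i/p}$. Consider tuples $Z=(Z_1,\dots,Z_{(p-1)/2})$ with $Z_j\in\mathbb C^{C\times D}$, on which the generator of $\mathbb Z_p$ acts by $Z_j\mapsto\omega^jZ_j$. Viewing $Z$ as a real matrix puts us in the setting of Appendix B, with $n=(p-1)D$ and $d=2D$.

For $Z\in\mathcal B$ and $t\in\mathbb Z_p$, define

$$
V_t=\sqrt2\,\operatorname{Re}\sum_j\omega^{jt}Z_j,\qquad B=(G-ZZ^\top)^{1/2},\qquad M_t=[B,V_t].
$$

The generator fixes $B$ and shifts $t$. Orthogonality of characters gives

$$
\frac1p\sum_tV_{t+s}V_t^\top=\operatorname{Re}\sum_j\omega^{js}Z_jZ_j^*, \tag{9}
$$

which equals $ZZ^\top$ when $s=0$.

**(ii) Placing the family in one fiber.** Let $\Psi(Z)$ be the function

$$
t\longmapsto\big(\Phi(M_t),\ (V_{t+s}V_t^\top)_{s\in\mathbb Z_p}\big)
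$$

minus its average over $t$. Functions of mean zero form a free representation under shifts, here of dimension $q=(p-1)(k+pC^2)$. The map $\Psi$ is continuous and equivariant.

By (8), condition (4) holds with $r=R$ for all sufficiently large $F$, independently of $\Phi$. Take the zero $Z$ supplied by Lemma B.1. Then $\operatorname{rank}B\le R$, and every term on the left of (9) equals the average. In particular, all $M_t$ belong to $\mathcal M_F$. They have the same summary, and hence the same classifier $\varphi$.

**(iii) Comparing the family with noise.** Fix a class $c$. By (9), the inner product of row $c$ of $V_t$ with row $c$ of $V_{t+s}$ is

$$
\zeta_s=\sum_j\|Z_{c,j}\|^2\cos(2\pi js/p).
$$

These numbers satisfy

$$
|\zeta_s|\le\gamma,\qquad\frac1p\sum_s\zeta_s=0,\qquad\frac1p\sum_s\zeta_s^2=\frac12\sum_j\|Z_{c,j}\|^4\le\frac{\tau\gamma}2.
$$

Consequently,

$$
\chi^2\Big(\frac1p\sum_t\mathcal N\big((V_t)_{c,:},I\big)\ \Big\|\ \mathcal N(0,I)\Big)=\frac1p\sum_s\big(e^{\zeta_s}-1-\zeta_s\big)\le\frac{\tau\gamma e^\gamma}4.
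$$

Total variation distance is at most $\frac12\sqrt{\chi^2}$. Replacing the last $D$ coordinates with noise leaves means with Gram matrix $B^2\preceq G$, so

$$
\min_t\operatorname{acc}(\varphi,M_t)\le\frac1p\sum_t\operatorname{acc}(\varphi,M_t)\le\alpha_R(G)+\tfrac14\sqrt{\tau\gamma e^\gamma}.
$$

Let $F\to\infty$, and then let $\tau\to0$. ∎

## F Proof of Proposition 5.1

**(1)** With $D_\pi=\operatorname{diag}(\pi)$, the normal equations give

$$
T_F=(I+M^\top D_\pi M)^{-1}M^\top D_\pi=M^\top(I+D_\pi G)^{-1}D_\pi. \tag{10}
$$

Thus $Mx=Q\,T_F^\top x$ for the fixed matrix $Q=(I+GD_\pi)D_\pi^{-1}$. Using Appendix C.2(ii), label position $c$ multiplies its entry of $T_F^\top x$ by column $c$ of $Q$. Summing over label positions gives $Mx$. Position $c$ then outputs a large multiple of the Bayes score $(Mx)_c-G_{cc}/2$.

To make these functions bounded, clip them to large intervals. The law of $Mx$ in class $c$ is $\mathcal N(Ge_c,G)$, so the resulting loss is small uniformly in $F$ and $M$.

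**(2)** By (10), $T_F^\top x$ is a positive multiple of $Mx$, which proves the first claim. For $M=\sqrt\rho\,[I,0]$, the data distribution is invariant under applying the same permutation to the labels and to the first $C$ features. By induction in (3), each message is therefore equal at all label positions. At a masked node the label positions start equal, and every layer keeps them equal. The prediction is uniform.

**(3)** The random sign gives $\mathbb E[xy^\top]=0$, so both mixers vanish. The messages remain continuous and equivariant in $M$, and steps (i) and (ii) of Appendix C.1 apply unchanged. Accuracy on the signed task equals the accuracy on the original task of

$$
\tilde\varphi(\cdot\mid x)=\tfrac12\varphi_M(\cdot\mid x)+\tfrac12\varphi_M(\cdot\mid-x).
$$

This classifier is invariant under the same transpositions, so steps (iii) and (iv) also apply.

Finally, for $G=(3\ln C)I$, maximizing $|\langle x,\mu_c\rangle|$ has accuracy tending to one. Indeed, the signal has size $\sqrt{3\ln C}$, while the largest of $C$ absolute standard Gaussians is $(1+o(1))\sqrt{2\ln C}$ in probability. ∎
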